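\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\algnotext{EndFor}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Reject}{\mathsf{Reject}}
\newcommand{\Sample}{\mathsf{SampleTest}}
\newcommand{\Affine}{\mathsf{AffineTest}}
\newcommand{\BIS}{\#\mathrm{BIS}}
\newcommand{\Imp}{\#\mathrm{Imp}}
\newcommand{\SAT}{\#\mathrm{SAT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\AP}{\le_{\mathrm{AP}}}
\newcommand{\E}{\mathsf{E}}

\title{Auditing Approximate Counts without an Oracle:\\ \#BIS and Log-Supermodular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
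Meel, Chakraborty and Akshay asked how the answer of an untrusted approximate model counter can be audited, and gave auditors that call a $\Sigma_2^P$ oracle. The sum-check protocol frees the auditor of its oracle, but requires the counter to count exactly. We show that neither cost is necessary for log-supermodular models, provided the auditor may toss coins and interact with the counter. This class includes counting independent sets in bipartite graphs ($\BIS$) and the ferromagnetic Potts model, for which no polynomial-time approximation scheme is known. Our auditor runs in polynomial time, has no oracle, and uses $n$ rounds on $n$ variables. It is sound against every counter. An honest counter needs only \emph{approximate} counts of the same instance under literal weights.

It follows that every $\BIS$-equivalent problem has an instance checker. It also follows that approximating $\BIS$ is not $\NP$-hard unless unsatisfiability has an interactive proof whose prover needs only an $\NP$ oracle. If there is no such proof, then the Boolean counting CSPs that can be audited using their own approximate counts are exactly the affine and the implicative ones.
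\end{abstract}

\section{Introduction}

An approximate model counter returns a single number, and its user seldom has any way to tell whether that number is right. Underestimates are especially hard to notice. A counter that has overlooked a large family of solutions can still show any number of valid ones, and they may all agree with the count it reports. This can happen when a SAT solver wrongly declares a cell empty, or when a Markov chain never leaves one phase of a spin system.

Meel, Chakraborty and Akshay~\cite{MCA} proposed to make counters \emph{auditable}: the counter supplies evidence, and a trusted auditor checks it. They studied how the resources of the two parties are related. Their counters use $\Sigma_2^P$ or $\Sigma_3^P$ oracles, and each of their auditors calls a $\Sigma_2^P$ oracle. The auditor must therefore trust a device that is strong enough to compute the approximate count by itself~\cite{Stockmeyer}. Tan et al.~\cite{Tan} later certified runs of the randomized counter ApproxMC. Their checker relies on proofs of unsatisfiability, for which no polynomial length bound is known. At the other extreme, the sum-check protocol~\cite{LFKN} has a polynomial-time auditor, but the counter must solve $\#P$-hard problems to answer it.

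One would like an auditor with no oracle, together with a counter that does nothing harder than approximate counting. For arbitrary formulas this would give an interactive proof of unsatisfiability whose prover needs only an $\NP$ oracle, and hence an instance checker for SAT. These are long-standing open problems~\cite{BK,MX}, and such a proof cannot relativize~\cite{FS}. For problems with a fully polynomial randomized approximation scheme (FPRAS), the auditor can simply count. The question is thus of most interest for the problems in between.

The central such problem is $\BIS$, counting the independent sets of a bipartite graph. Under approximation-preserving reductions it is equivalent to counting the models of a conjunction of implications~\cite{DGGJ}, to counting stable matchings~\cite{CGM}, and to the ferromagnetic Ising model with mixed fields~\cite{GJ07}. It is the middle case of the trichotomy for Boolean counting CSPs~\cite{DGJ}. The ferromagnetic Potts model with more than two states is at least as hard~\cite{GJ12}. Liu and Yin~\cite{LY} recently approximated $\BIS$ in time $\exp(\widetilde O(n^{1/3}))$, but neither an FPRAS nor $\NP$-hardness is known. Both $\BIS$ and the Potts model are sums of \emph{log-supermodular} weights. We ask: (a) can an estimate of such a sum be audited in polynomial time, when the counter can only count approximately? (b) for which constraint languages is this possible? and (c) what does it say about the complexity of $\BIS$?

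Our contributions are as follows. Unlike the auditors of~\cite{MCA}, ours is randomized and interactive.
\begin{enumerate}
\item We give an $n$-round public-coin audit for log-supermodular weights on $n$ variables whose support is given by implications (Theorem~\ref{thm:main}). The auditor verifies an estimate to within a factor $e^{\varepsilon}$, in time polynomial in the input size and $1/\varepsilon$, with no oracle. For unweighted formulas it needs only arithmetic and minimum cuts. The honest counter uses polynomially many approximate counts of the same instance with literal weights. In the random-oracle model, a single certificate can replace the interaction.
\item We obtain instance checkers for all $\BIS$-equivalent problems and for the ferromagnetic Potts model (Theorem~\ref{thm:self} and Corollary~\ref{cor:checker}). Thus an untrusted approximate counter can be used to check its own answer. To our knowledge, this was not known for the approximation of any $\BIS$-hard problem.
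\item We show that if approximating $\BIS$ or the ferromagnetic Potts model is $\NP$-hard, then unsatisfiability has an interactive proof with an $\NP$-oracle prover. Up to the existence of that proof, we determine which Boolean counting CSPs can be audited using their own approximate counts (Theorem~\ref{thm:class}). Black-box reductions from SAT to log-supermodular counting are ruled out unconditionally.
\end{enumerate}

The main step is a test against underestimates. As in sum-check, it removes one summation per round. Its messages are affine upper bounds on the logarithms of partial sums, and inequalities of this kind tolerate approximation.

Several ingredients are known. Hazan and Jaakkola~\cite{HJ} wrote a log-partition function as alternating expectations and maxima of randomly perturbed weights. For log-supermodular models, upper bounds have been derived from one affine function~\cite{DK} and from one round of logistic noise~\cite{SB}; both can be off by an exponential factor. The counter's messages play the role of martingale multipliers in multistage stochastic programming~\cite{RW,BSS}. We compute them from the chain description of supermodular functions~\cite{Edmonds,Lovasz}. What we add is that these tools yield a proof system whose error can be made inverse polynomial, and whose prover needs only approximate counts.

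Section~\ref{sec:prelim} fixes notation and defines audits. Sections~\ref{sec:over} and~\ref{sec:under} give the tests against overestimates and underestimates, and Section~\ref{sec:main} combines them. Section~\ref{sec:which} derives the consequences for counting problems, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $sol(F)$ for the set of satisfying assignments of a formula $F$. For $x,y\in\{0,1\}^d$, the vectors $x\vee y$ and $x\wedge y$ are the coordinatewise maximum and minimum, and $|x|$ is the number of ones. A number $N$ is \emph{$\varepsilon$-accurate} for $Z\ge0$ if $e^{-\varepsilon}Z\le N\le e^{\varepsilon}Z$. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$ are rational.

An \emph{affine} function has the form $\ell(x)=c_0+\sum_i c_ix_i$, and its \emph{slopes} are $|c_1|,\dots,|c_d|$. Inequalities between functions are pointwise on $\{0,1\}^d$. An inequality between affine functions is easy to check, since $\max\ell=c_0+\sum_i\max(c_i,0)$.

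\paragraph{Log-supermodular instances.}
A real function $g$ is \emph{supermodular} if $g(x\vee y)+g(x\wedge y)\ge g(x)+g(y)$ for all $x,y$. A nonnegative function $w$ is \emph{log-supermodular} if $w(x\vee y)\,w(x\wedge y)\ge w(x)\,w(y)$. A CNF formula is \emph{implicative} if every clause is a literal or an implication $x_i\to x_j$. We write $\Imp$ for the problem of counting the models of such a formula.

\begin{definition}
A \emph{log-supermodular instance} consists of an implicative formula $F$ on $n\ge1$ variables and an evaluator for a log-supermodular function $w:\{0,1\}^n\to\mathbb{Q}_{\ge0}$ with support $sol(F)$. Its size bounds $n$, the length of $F$, and the length and running time of the evaluator. Its count is $Z=\sum_xw(x)$.
\end{definition}

Log-supermodularity is a promise, which holds by construction in our applications. If $w$ is the indicator of $sol(F)$, we call the instance \emph{unweighted}. Unit propagation decides whether $Z=0$, so we assume $Z>0$. A \emph{literal-weighted count} of the instance is a sum $\sum_xw(x)\prod_i\omega_i(x_i)$ with nonnegative rational weights $\omega_i(0),\omega_i(1)$.

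We use three standard facts.

\begin{proposition}\label{prop:closure}
Products of log-supermodular functions are log-supermodular, and summing over some of the variables preserves log-supermodularity~\cite{AD}. Maximizing over some of the variables preserves supermodularity.
\end{proposition}

The last statement holds because, if $z$ and $z'$ are optimal at $x$ and $x'$, then $z\vee z'$ and $z\wedge z'$ are available at $x\vee x'$ and $x\wedge x'$.

A \emph{chain} is a sequence $C=(s_0,\dots,s_d)$ in $\{0,1\}^d$ that starts at the zero vector and turns on one coordinate in each step. Let $A_C[g]$ be the unique affine function that agrees with $g$ on $C$. Its constant term is $g(s_0)$, and the coordinate turned on in step $k$ has coefficient $g(s_k)-g(s_{k-1})$.

\begin{proposition}[\cite{Edmonds,Lovasz}]\label{prop:chain}
If $g:\{0,1\}^d\to\mathbb{R}$ is supermodular, then $g\le A_C[g]$ for every chain $C$. Every $y\in[0,1]^d$ lies in the convex hull of a chain that turns on the coordinates in nonincreasing order of $y_i$.
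\end{proposition}

\begin{proposition}\label{prop:max}
Given a log-supermodular instance, a rational affine function $\ell$ and an integer $m\ge1$, one can compute $\max_{x\in sol(F)}(\ln w(x)-\ell(x))$ to within $1/m$ in deterministic polynomial time. For an unweighted instance, one minimum cut suffices.
\end{proposition}

\begin{proof}
The unweighted case is the maximum closure problem~\cite{Picard}. In general, let $r(x)$ be a rational within $\xi=1/(2n^2m)$ of $\ln w(x)$, computed by a fixed procedure. For incomparable $x,y$, the function $\binom{|x|}{2}$ satisfies the supermodular inequality with slack at least $1$. Hence $r(x)+4\xi\binom{|x|}{2}-\ell(x)$ is supermodular on $sol(F)$, and it is within $1/m$ of the objective. A rational supermodular function on a lattice given by implications can be maximized in polynomial time~\cite{GLS,Schrijver}.
\end{proof}

\subsection{Interactive Audits}

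An \emph{approximation scheme} for a counting problem $Q$ takes an input $I$ and a tolerance $\xi$. It returns a $\xi$-accurate value for $Q(I)$ with probability at least $3/4$, independently on each call. Taking medians makes the failure probability exponentially small. When a scheme serves as an oracle, we require $1/\xi$ to be polynomially bounded. We write $P\AP Q$ if $P$ has an FPRAS whenever it is given an approximation scheme for $Q$ as an oracle~\cite{DGGJ}.

\begin{definition}
An \emph{audit} for a counting problem $P$ is a protocol between a counter and an auditor on input $(I,\varepsilon,\delta)$. The auditor is randomized, has no oracle, and runs in time polynomial in $|I|$, $1/\varepsilon$ and $\log(1/\delta)$. It outputs a number or $\Reject$. Against every counter, the probability that it outputs a number that is not $\varepsilon$-accurate for $P(I)$ must be at most $\delta$.

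We call $P$ \emph{auditable from $Q$} if it has an audit in which some randomized polynomial-time counter, given any approximation scheme for $Q$ as an oracle, is rejected with probability at most $\delta$. We call $P$ \emph{self-auditable} if it is auditable from $P$.
\end{definition}

It suffices to achieve $\delta=1/10$. One then repeats the audit $O(\log(1/\delta))$ times in sequence, rejects if more than a quarter of the runs reject, and otherwise outputs the median. In soundness proofs we may take the counter to be deterministic. The auditor rejects messages that are malformed or exceed a fixed polynomial length, and our honest counters respect that length.

For the next three sections, fix a log-supermodular instance and a positive rational estimate $\Est$ announced by the counter. Let $m=2^b$ be the least power of two with $m\ge24n/\varepsilon$, and put
\[
G=nb+1,\qquad \rho=\frac{\varepsilon}{4nb+8}.
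\]
For $x\in\{0,1\}^t$, let $Z_t(x)=\sum_{y\in\{0,1\}^{n-t}}w(x,y)$ and $f_t=\ln Z_t$, where $\ln0=-\infty$. Thus $f_0=\ln Z$ and $f_n=\ln w$.

\section{Ruling Out Overestimates}\label{sec:over}

Lower bounds on counts have well-known interactive proofs~\cite{GS}. We use a standard version based on sequential sampling~\cite{JVV}. It does not need log-supermodularity.

\begin{algorithm}[h]
\caption{$\Sample(F,w,\Est)$}
\begin{algorithmic}[1]
\State $q\gets1$
\For{$t=1$ to $n$}
\State receive nonnegative dyadic rationals $p_0,p_1$ with $p_0+p_1=1$
\State draw $x_t\in\{0,1\}$ with these probabilities and reveal it; $q\gets q\cdot p_{x_t}$
\EndFor
\State accept if and only if $w(x)\ge(1-\varepsilon/4)\cdot\Est\cdot q$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Soundness]\label{lem:ssound}
For every counter and every $x$, the probability that $\Sample$ draws $x$ and accepts is at most $e^{\varepsilon/2}w(x)/\Est$. If $\Est>e^{\varepsilon}Z$, the test rejects with probability at least $\rho$.
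\end{lemma}

\begin{proof}
For a deterministic counter, the final value of $q$ is the probability of drawing $x$. Acceptance bounds it as claimed, because $1-\varepsilon/4\ge e^{-\varepsilon/2}$. If $\Est>e^\varepsilon Z$, summing over $x$ bounds the acceptance probability by $e^{-\varepsilon/2}\le1-\varepsilon/4\le1-\rho$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:scomp}
If $\Est$ is $(\varepsilon/8)$-accurate, then a polynomial-time counter with access to $(1/m)$-accurate literal-weighted counts always passes $\Sample$.
\end{lemma}

\begin{proof}
In round $t$, the counter estimates $Z_t(x_1,\dots,x_{t-1},z)$ for $z=0,1$, using literal weights $0$ and $1$. It normalizes the two estimates and rounds them to dyadic probabilities, increasing neither by more than a factor $e^{1/m}$. Polynomially many bits suffice. Each $p_z$ is then at most $e^{3/m}$ times the true conditional probability. Hence $q\le e^{3n/m}w(x)/Z\le e^{\varepsilon/8}w(x)/Z$. Since $\Est\le e^{\varepsilon/8}Z$ and $1-\varepsilon/4\le e^{-\varepsilon/4}$, the last check passes.
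\end{proof}

\section{Ruling Out Underestimates}\label{sec:under}

A counter that ignores part of $sol(F)$ can pass $\Sample$ every time. To catch it, we need claims that cover all assignments at once. After round $t$, our claim will be
\[
f_t\le\ell_t\quad\text{on }\{0,1\}^t,\qquad\text{where $\ell_t$ is affine.}
\]
For $t=0$ this is an upper bound on $Z$. For $t=n$ the auditor can check it by Proposition~\ref{prop:max}.

No single affine bound on $f_n$ is good enough. For the formula $x_1\leftrightarrow x_2$, every affine $\ell\ge f_2$ has $\sum_xe^{\ell(x)}\ge4$, although $Z=2$. Disjoint copies make this loss exponential. We therefore let the next claim depend on a coin.

\subsection{From Sums to Maxima}

The next lemma is a finite form of the identity $\ln(e^u+e^v)=\E\max(u,v+L)$ for a logistic variable $L$, which underlies~\cite{HJ,SB}. Let $H$ be the binary entropy in nats. For $1\le j\le m$ put
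\[
\lambda_j=m\Big(H\big(\tfrac jm\big)-H\big(\tfrac{j-1}m\big)\Big),
\]
and fix an efficiently computable dyadic rational $L_j\in[\lambda_j,\lambda_j+1/m]$. The $\lambda_j$ decrease, and $\lambda_1=-\lambda_m\le\ln m+1$. Hence $|L_j|\le b+2$.

\begin{lemma}\label{lem:softmax}
For all $u,v\in[-\infty,\infty)$, not both $-\infty$,
\[
\ln(e^u+e^v)-\frac2m\ \le\ \frac1m\sum_{j=1}^m\max(u,\,v+L_j)\ \le\ \ln(e^u+e^v)+\frac1m .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $u$ and $v$ are finite. Let $p=e^v/(e^u+e^v)$. The indices with $v+\lambda_j>u$ form an initial segment, so
\begin{align*}
\frac1m\sum_j\max(u,v+\lambda_j)&=\max_{q}\big((1-q)u+qv+H(q)\big)\\
&=\ln(e^u+e^v)-\min_qD(q\|p).
\end{align*}
Here $q$ ranges over $\{0,1/m,\dots,1\}$, and $D$ is the binary relative entropy. If $p\le1/2$, take $q=\lfloor pm\rfloor/m$. Then $0\le p-q\le\min(p,1/m)$, and
\[
D(q\|p)\le\frac{(p-q)^2}{p(1-p)}\le\frac2m .
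\]
The case $p>1/2$ is symmetric. So the minimum lies in $[0,2/m]$. Replacing $\lambda_j$ by $L_j$ raises the average by an amount in $[0,1/m]$.
\end{proof}

In round $t$, the counter offers one affine function for each value of the coin $j$. Their average must lie below the current claim, up to a small slack. The auditor also imposes a floor on every candidate, so that an error cannot be concentrated on a very unlikely sequence of coins.

\begin{algorithm}[h]
\caption{$\Affine(F,w,\Est)$}
\begin{algorithmic}[1]
\State compute a rational $a\in[\ln\Est+\varepsilon/4,\ \ln\Est+\varepsilon/2]$; $\ell_0\gets a$
\For{$t=1$ to $n$}
\State receive rational affine functions $h_1,\dots,h_m$ on $\{0,1\}^{t-1}$
\State reject unless $\frac1m\sum_jh_j\le\ell_{t-1}+2/m$ \label{line:avg}
\State reject unless $h_j(x)-L_jz\ge a-G$ for all $j$ and all $(x,z)\in\{0,1\}^{t-1}\times\{0,1\}$ \label{line:floor}
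\State draw $j\in\{1,\dots,m\}$ uniformly and reveal it; $\ell_t(x,z)\gets h_j(x)-L_jz$
\EndFor
\State compute $\tilde\gamma$ within $1/m$ of $\max_{x\in sol(F)}(\ln w(x)-\ell_n(x))$
\State accept if and only if $\tilde\gamma\le1/m$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Soundness]\label{lem:asound}
If $\Est<e^{-\varepsilon}Z$, then $\Affine$ rejects every counter with probability at least $\rho$.
\end{lemma}

\begin{proof}
Let $\gamma_t=\max_x(f_t(x)-\ell_t(x))$ be the amount by which claim $t$ fails. It is finite because $Z>0$. If the test rejects during round $t$, set $\gamma_{t'}=\gamma_{t-1}$ for all $t'\ge t$. By assumption, $\gamma_0=\ln Z-a>\varepsilon/2$.

Suppose that both checks of round $t$ pass, and let $x$ attain $\gamma_{t-1}$. The point $x$ and the functions $h_1,\dots,h_m$ are determined before the coin is drawn. If the coin is $j$, then evaluating at $(x,0)$ and $(x,1)$ gives
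\[
\gamma_t\ge\max\big(f_t(x,0),\,f_t(x,1)+L_j\big)-h_j(x).
\]
Now average over $j$. By Lemma~\ref{lem:softmax} and line~\ref{line:avg}, the conditional expectation of $\gamma_t$ is at least
\[
\Big(f_{t-1}(x)-\frac2m\Big)-\Big(\ell_{t-1}(x)+\frac2m\Big)=\gamma_{t-1}-\frac4m .
\]
The same bound holds trivially after a rejection. Therefore $\E[\gamma_n]\ge\gamma_0-4n/m$.

Every claim that is formed satisfies $\ell_t\ge a-G$, by line~\ref{line:floor}. Since $f_t\le\ln Z$, we always have $\gamma_n\le\gamma_0+G$. On acceptance, $\gamma_n\le2/m$. If $p$ is the rejection probability, it follows that
\[
\gamma_0-\frac{4n}m\le\frac2m+p\,(\gamma_0+G).
\]
As $(4n+2)/m\le\varepsilon/4$, we obtain
\[
p\ \ge\ \frac{\gamma_0-\varepsilon/4}{\gamma_0+G}\ \ge\ \frac{\varepsilon/4}{\varepsilon/2+G}\ \ge\ \rho .\qedhere
\]
\end{proof}

\subsection{Answering the Auditor}

The honest counter has to split an affine bound on an average into affine bounds on the individual terms. For supermodular terms, such a splitting exists by the sandwich theorem of Frank~\cite{Frank}. We must find it from approximate values. We do so by online gradient ascent~\cite{Zinkevich} over chains, in the manner of~\cite{HK}.

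\begin{lemma}[Splitting]\label{lem:split}
Let $B\ge1$ be an integer and let $\eta\in(0,1]$ be rational. Let $g_1,\dots,g_m:\{0,1\}^d\to\mathbb{R}$ be supermodular, and suppose that flipping one coordinate changes each of them by at most $B-1$. Let $\ell$ be a rational affine function with slopes at most $B$ such that $\frac1m\sum_jg_j\le\ell$. Given access to values of the $g_j$ with additive error at most $\xi=\eta/(4d+4)$, one can compute affine functions $h_1,\dots,h_m$ with slopes at most $B$ such that
\[
g_j\le h_j\ \text{ for all }j,\qquad\text{and}\qquad\frac1m\sum_jh_j\le\ell+\eta .
\]
The algorithm is deterministic. Its time is polynomial in $d,m,B,1/\eta$ and the bit length of the data.
\end{lemma}

\begin{proof}
Let $R=\lceil4B(d+1)/\eta\rceil$, $T=R^2$ and $\alpha=1/(2BR)$. Start at $y_1=0\in[0,1]^d$. In step $s=1,\dots,T$, take a chain $C_s$ whose convex hull contains $y_s$. Obtain approximate values of every $g_j$ on $C_s$, and let $A_{s,j}$ be the affine function that interpolates them. Put
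\[
\phi_s=\frac1m\sum_jA_{s,j}-\ell,
\]
and let $v_s$ be the gradient of $\phi_s$. Let $y_{s+1}$ be $y_s+\alpha v_s$ with each coordinate clipped to $[0,1]$. Finally, output
\[
h_j=\frac1T\sum_{s=1}^TA_{s,j}+(2d+1)\xi .
\]

The constant term of $A_{s,j}$ is within $\xi$ of that of $A_{C_s}[g_j]$, and every other coefficient is within $2\xi$. So the slopes of $A_{s,j}$, and hence of $h_j$, are at most $B-1+2\xi\le B$. By Proposition~\ref{prop:chain}, $A_{s,j}+(2d+1)\xi\ge A_{C_s}[g_j]\ge g_j$. Thus $h_j\ge g_j$.

It remains to bound the average. On $C_s$ we have $\phi_s\le\frac1m\sum_jg_j+\xi-\ell\le\xi$. Since $\phi_s$ is affine, $\phi_s(y_s)\le\xi$. Fix $x\in\{0,1\}^d$. Clipping does not increase the distance to $x$, and $\|v_s\|^2\le4B^2d$. Therefore
\[
\|y_{s+1}-x\|^2\le\|y_s-x\|^2-2\alpha\big(\phi_s(x)-\phi_s(y_s)\big)+4\alpha^2B^2d .
\]
Summing over $s$ and using $\|y_1-x\|^2\le d$ gives
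\[
\frac1T\sum_s\phi_s(x)\le\xi+\frac d{2\alpha T}+2\alpha B^2d=\xi+\frac{2Bd}R\le\xi+\frac\eta2 .
\]
Hence $\frac1m\sum_jh_j(x)-\ell(x)\le(2d+2)\xi+\eta/2=\eta$.
\end{proof}

The functions $f_t$ may have huge or infinite differences, so the lemma does not apply to them directly. The counter will defend a smoothed upper bound on $w$ instead.

\begin{lemma}[Completeness]\label{lem:acomp}
If $\Est$ is $(\varepsilon/8)$-accurate, then a polynomial-time counter with access to $\frac1{8nm}$-accurate literal-weighted counts always passes $\Affine$. It uses only the literal weights $1$ and $1/m$.
\end{lemma}

\begin{proof}
Define
\[
\bar w(x)=\sum_{y\in\{0,1\}^n}w(y)\prod_{i=1}^nm^{-|x_i-y_i|},
\]
and define $\bar f_t$ from $\bar w$ as $f_t$ was defined from $w$. Each factor $m^{-|x_i-y_i|}$ is log-supermodular in $(x_i,y_i)$. By Proposition~\ref{prop:closure}, every $\bar f_t$ is supermodular. Summing out the last $n-t$ coordinates gives
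\begin{equation}\label{eq:smooth}
\bar f_t(x)=(n-t)\ln(1+1/m)+\ln\sum_yw(y)\prod_{i\le t}m^{-|x_i-y_i|}.
\end{equation}
From~\eqref{eq:smooth}, flipping one coordinate changes $\bar f_t$ by at most $\ln m\le b$, and
\[
\bar f_0\le\ln Z+\frac nm,\qquad\bar f_t\ge\ln Z-nb,\qquad\bar f_n\ge\ln w .
\]
Moreover, one literal-weighted count yields a dyadic value within $1/(4nm)$ of $\bar f_t(x)$.

Let $B=b+2$. The counter maintains the invariant that $\bar f_t\le\ell_t$ and that $\ell_t$ has slopes at most $B$. The accuracy of $\Est$ gives $\ln Z+\varepsilon/8\le a\le\ln Z+1$. Since $n/m\le\varepsilon/24$, the invariant holds for $t=0$.

In round $t$, put
\[
g_j(x)=\max\big(\bar f_t(x,0),\,\bar f_t(x,1)+L_j\big).
\]
These functions are supermodular by Proposition~\ref{prop:closure}, and one flip changes them by at most $b$. Lemma~\ref{lem:softmax} and the invariant give
\[
\frac1m\sum_jg_j\le\bar f_{t-1}+\frac1m\le\ell_{t-1}+\frac1m .
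\]
The counter applies Lemma~\ref{lem:split} with $d=t-1$, $\ell=\ell_{t-1}+1/m$ and $\eta=1/m$, and sends the resulting $h_j$. They pass line~\ref{line:avg}. For every $j$, the inequality $h_j\ge g_j$ implies
\[
h_j(x)-L_jz\ \ge\ \bar f_t(x,z)\ \ge\ \ln Z-nb\ \ge\ a-G .
\]
So line~\ref{line:floor} passes. Since $|L_j|\le B$, the invariant holds for $\ell_t$ whichever coin is drawn. Each $h_j$ is built from freshly computed values of fixed precision, so bit lengths do not grow from round to round.

At the end $\ell_n\ge\bar f_n\ge\ln w$. Hence $\tilde\gamma\le1/m$, and the test accepts.
\end{proof}

\section{The Auditor and its Complexity}\label{sec:main}

We now repeat both tests in parallel.

\begin{algorithm}[h]
\caption{$\mathsf{Audit}(F,w,\varepsilon,\delta)$}\label{alg:audit}
\begin{algorithmic}[1]
\State receive a rational $\Est>0$; $K\gets\lceil\rho^{-1}\ln(1/\delta)\rceil$
\State run $K$ copies of $\Sample$ and $K$ copies of $\Affine$ in parallel, with independent coins
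\State output $\Est$ if all copies accept, and $\Reject$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:audit} is an $n$-round public-coin audit for log-supermodular instances.
\begin{enumerate}
\item The auditor runs in polynomial time with no oracle. Apart from arithmetic and $K$ evaluations of $w$, it solves $K=O(n\varepsilon^{-1}\log(2n/\varepsilon)\log(1/\delta))$ supermodular maximization problems on the $n$ original variables. For unweighted instances these are minimum cuts.
\item Against every counter, it outputs an estimate that is not $\varepsilon$-accurate with probability at most $\delta$.
\item There is a deterministic polynomial-time counter that asks only for approximate literal-weighted counts of the given instance, with weights in $\{0,1/m,1\}$ and tolerance $1/(8nm)=\Omega(\varepsilon/n^2)$. If the answers are accurate, it is never rejected.
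\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Proposition~\ref{prop:max}. For part 3, the counter announces its approximation of $Z$ and then follows Lemmas~\ref{lem:scomp} and~\ref{lem:acomp} in each copy.

For part 2, define the \emph{value} of a partial transcript as the largest probability of acceptance that a counter can achieve from it. If $\Est$ is not $\varepsilon$-accurate, then one of the two tests has initial value at most $1-\rho$, by Lemmas~\ref{lem:ssound} and~\ref{lem:asound}. The value of $K$ parallel copies is the product of their values. This follows by backward induction: at a message the factors are maximized separately, and at a coin toss they are independent. So all $K$ copies accept with probability at most $(1-\rho)^K\le\delta$.
\end{proof}

\subsection{Audited Samples and Single Certificates}

Once the count has been audited, the auditor can also draw samples without trusting the counter. Let $\mu(x)=w(x)/Z$.

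\begin{corollary}
Suppose that, after Algorithm~\ref{alg:audit} accepts, the auditor runs $\Sample$ once more and outputs its $x$ on acceptance. For every counter and every $S\subseteq\{0,1\}^n$, it outputs an element of $S$ with probability at most $e^{3\varepsilon/2}\mu(S)+\delta$. The honest counter of Theorem~\ref{thm:main}, given accurate answers, always produces an output.
\end{corollary}

\begin{proof}
An estimate below $e^{-\varepsilon}Z$ is accepted with probability at most $\delta$. For every other estimate, apply Lemma~\ref{lem:ssound}. The last statement follows from Lemma~\ref{lem:scomp}.
\end{proof}

The auditors of~\cite{MCA} read one certificate and are deterministic. We can recover this format in the random-oracle model, where both parties can evaluate a public uniformly random hash function. The argument is the usual round-by-round analysis~\cite{CCH} of the Fiat--Shamir transformation.

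\begin{corollary}
In the random-oracle model, estimates for a log-supermodular instance have certificates that are checked deterministically, in time polynomial in the instance size, $1/\varepsilon$ and a security parameter $\kappa$. The counter of Theorem~\ref{thm:main} can produce them. A counter that makes at most $Q$ hash queries certifies an estimate that is not $\varepsilon$-accurate with probability at most $(Q+n)2^{-\kappa}$.
\end{corollary}

\begin{proof}
Take $K=\lceil\kappa n^2/\rho^2\rceil$. Derive the coins of each round by hashing the input, the estimate and the transcript so far. The certificate is the full transcript.

For an inaccurate estimate, let $V$ be the average value of the $K$ copies of a test whose initial value is at most $1-\rho$. Messages cannot increase $V$. Call a hash query \emph{lucky} if the coins it returns increase $V$ by at least $\rho/n$. By Hoeffding's inequality, a fresh query is lucky with probability at most $e^{-2K\rho^2/n^2}\le2^{-\kappa}$. An accepted transcript ends with $V=1$, so one of its $n$ queries is lucky. A union bound over the queries of the counter and the auditor finishes the proof.
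\end{proof}

\section{Which Counts Can Be Audited?}\label{sec:which}

We first show that audits pass through reductions. This needs some care, because a dishonest counter can choose adaptively among accurate answers, while an approximation scheme cannot. Randomly shifted rounding, as in~\cite{SZ}, removes this freedom. The nonzero values of all problems below lie between $2^{-\mathrm{poly}(|I|)}$ and $2^{\mathrm{poly}(|I|)}$.

\begin{lemma}\label{lem:reduce}
If $P'\AP P$, the problem $P$ is auditable from $Q$, and $Q\AP Q'$, then $P'$ is auditable from $Q'$.
\end{lemma}

\begin{proof}
The counter obtains a scheme for $Q$ from its scheme for $Q'$. The auditor runs the reduction from $P'$ to $P$, amplified to have error at most $1/30$. Suppose that it makes at most $k$ calls, and let $R=30k$.

To answer a call $(I,\xi)$, where we may assume $\xi\le1$, the auditor audits $P(I)$ with tolerance $\xi/(2R)$ and error $1/R$. It rejects if that audit rejects. Otherwise, let $N$ be the audited estimate and put $\beta=1+\xi/R$. The auditor draws $r\in\{0,\dots,R-1\}$ uniformly and rounds $N$ down to the grid $\{\beta^{r+Ri}:i\in\mathbb{Z}\}\cup\{0\}$. It gives the result to the reduction.

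Rounding the true value $P(I)$ in this way defines an approximation scheme, since $\beta^R\le e^\xi$. If $N$ is accurate, it is within a factor $\beta$ of $P(I)$. The two numbers then round differently for at most one value of $r$. So, except with probability $2k/R=1/15$, all answers given to the reduction agree with those of this scheme. An inaccurate number is therefore output with probability at most $1/15+1/30=1/10$. The honest counter is rejected with probability at most $k/R=1/30$.
\end{proof}

We take the ferromagnetic Potts model in its random-cluster form. For a fixed rational $q\ge1$, the input is a multigraph $(V,E)$ with positive rational edge weights $\gamma_e$. The count is
\[
\sum_{A\subseteq E}q^{c(A)}\prod_{e\in A}\gamma_e,
\]
where $c(A)$ is the number of components of $(V,A)$.

\begin{theorem}\label{thm:self}
Every problem that is AP-equivalent to $\BIS$ is self-auditable, and so is the ferromagnetic Potts model. Counting for any family of log-supermodular instances is auditable from $\SAT$.
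\end{theorem}

\begin{proof}
In each case we supply the literal-weighted counts required by Theorem~\ref{thm:main}. Taking medians makes all of them accurate with probability at least $1-\delta$.

Consider $\Imp$. A literal weight $0$ is a unit clause. To give $x_i=1$ weight $1$ and $x_i=0$ weight $1/m$, add $b$ fresh variables $z$ with clauses $z\to x_i$, and divide the count by $m=2^b$. For the opposite weights use $x_i\to z$. Hence $\Imp$ is self-auditable. It is AP-equivalent to $\BIS$~\cite{DGGJ}, so Lemma~\ref{lem:reduce} gives the first statement.

For the Potts model, $c(A)$ is $|V|$ minus a matroid rank, and is therefore supermodular. So the weights form a log-supermodular instance with an empty formula $F$. Up to a known factor, positive literal weights rescale the $\gamma_e$, and zero weights delete or contract edges.

Finally, for any log-supermodular instance, scaling the weights and rounding them to integers approximates each literal-weighted count by a $\#P$ function. Every $\#P$ function AP-reduces to $\SAT$~\cite{DGGJ}.
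\end{proof}

Self-auditability gives an instance checker in the sense of Blum and Kannan~\cite{BK}, with the gap in tolerance that is usual for approximation problems.

\begin{corollary}\label{cor:checker}
Let $P$ be AP-equivalent to $\BIS$, or be the ferromagnetic Potts model. There is a randomized polynomial-time checker that takes $(I,\varepsilon,\delta)$, a number $N$ and black-box access to a program $\Pi$, and behaves as follows.
\begin{enumerate}
\item If $\Pi$ is an approximation scheme for $P$ and $N$ is $\varepsilon$-accurate, it accepts with probability at least $1-2\delta$.
\item If $N$ is not $3\varepsilon$-accurate, it accepts with probability at most $\delta$, whatever $\Pi$ does.
\end{enumerate}
\end{corollary}

\begin{proof}
Simulate both parties of the audit, with $\Pi$ as the counter's oracle, and reject if the counter exceeds its time bound. Accept if the auditor outputs a number within a factor $e^{2\varepsilon}$ of $N$.
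\end{proof}

We now turn to the limits of auditing. Consider the following statement, which is not known to hold.
\begin{quote}
$(\ast)$ Unsatisfiability has an interactive proof whose honest prover runs in randomized polynomial time with an $\NP$ oracle.
\end{quote}
It implies that SAT has an instance checker~\cite{BK}. Checkability of SAT has served before as a barrier to $\NP$-hardness results~\cite{MX}.

For a finite set $\Gamma$ of Boolean relations, $\#\mathrm{CSP}(\Gamma)$ counts the solutions of a conjunction of constraints from $\Gamma$. Call $\Gamma$ \emph{affine} if each of its relations is defined by linear equations over $GF(2)$. Call it \emph{implicative} if each is defined by an implicative formula. Dyer, Goldberg and Jerrum~\cite{DGJ} proved that $\#\mathrm{CSP}(\Gamma)$ is solvable in polynomial time if $\Gamma$ is affine, is AP-equivalent to $\BIS$ if $\Gamma$ is implicative but not affine, and is AP-equivalent to $\SAT$ otherwise.

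\begin{theorem}\label{thm:class}
\leavevmode
\begin{enumerate}
\item If $\SAT$ AP-reduces to $\BIS$, to the ferromagnetic Potts model, or to counting for any other family of log-supermodular instances, then $(\ast)$ holds.
\item If $\Gamma$ is affine or implicative, then $\#\mathrm{CSP}(\Gamma)$ is self-auditable. For every other $\Gamma$, it is self-auditable if and only if $(\ast)$ holds.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $\SAT$ is self-auditable if and only if $(\ast)$ holds. Recall that $\SAT$ has an FPRAS with an $\NP$ oracle~\cite{Stockmeyer,JVV}. Conversely, an approximation scheme for $\SAT$ decides satisfiability.

An audit for $\SAT$ gives a proof of unsatisfiability: accept if the output is $0$. Now assume $(\ast)$. The auditor runs the FPRAS and passes each $\NP$ query to the counter. It demands a satisfying assignment or an interactive proof of unsatisfiability, amplified so that the total error is small. This is an audit, and its honest counter needs only a scheme for $\SAT$.

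Under the hypothesis of part 1, Theorem~\ref{thm:self} and Lemma~\ref{lem:reduce} make $\SAT$ self-auditable. In part 2, the auditor solves the affine case by itself, and Theorem~\ref{thm:self} covers the remaining implicative languages. For every other $\Gamma$, Lemma~\ref{lem:reduce} shows that $\#\mathrm{CSP}(\Gamma)$ is self-auditable exactly when $\SAT$ is.
\end{proof}

Since $\SAT$ has an FPRAS with an $\NP$ oracle, part 1 applies to any randomized polynomial-time reduction from SAT to approximating these counts.

For black-box reductions no hypothesis is needed. A \emph{black-box reduction of cost $s$} is a randomized algorithm that probes an unknown function $\Phi:\{0,1\}^k\to\{0,1\}$ at most $s$ times and makes at most $s$ counting calls. A call specifies a tolerance of at least $1/s$ and a log-supermodular instance of size at most $s$, whose evaluator may itself probe $\Phi$. The reduction must decide whether $\Phi$ is satisfiable with probability at least $9/10$, for every way of answering the calls accurately.

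\begin{proposition}
Every black-box reduction from satisfiability to approximate log-supermodular counting has cost $2^{\Omega(k)}$.
\end{proposition}

\begin{proof}
Simulate the reduction, and answer each call by Algorithm~\ref{alg:audit} with $\delta=1/(10s)$. The auditor evaluates the weights using the true $\Phi$. The counter plays honestly for the instance that the call would define if $\Phi$ were identically zero, which takes no probes. If that is not a log-supermodular instance, or if the auditor rejects, stop and answer ``satisfiable''. Otherwise return the answer of the reduction.

If $\Phi$ is identically zero, the simulation never stops early and all answers are accurate. If it is not, stopping early is correct, and an inaccurate answer is accepted with probability at most $1/10$ in total. We have thus computed the OR of $2^k$ bits with error at most $1/5$, using $\mathrm{poly}(s)$ probes. This requires $\Omega(2^k)$ probes.
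\end{proof}

\section{Discussion and Perspectives}\label{sec:disc}

For log-supermodular models, a simple auditor does not have to be paid for with a stronger counter. Once the auditor may toss coins and ask questions, approximate counting suffices to justify its own answers, and the trusted component only has to optimize. Theorem~\ref{thm:class} shows that the same result for general CNF formulas is equivalent to $(\ast)$.

Two limitations remain. First, our polynomials are large. The counter makes $\widetilde O(n^6/\varepsilon^2)$ counting calls for each copy of $\Affine$. Soundness does not depend on how the messages are found, so an implementation may use any faster heuristic to look for them. Second, the audit takes $n$ rounds, and we remove the interaction only in the random-oracle model. A constant-round audit would show that approximating $\BIS$ is not $\NP$-hard unless the polynomial hierarchy collapses. We have not obtained one, and we leave it as the main open question.

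\end{document}
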